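# Provably Efficient Frontdoor Reinforcement Learning with State-Dependent Mediator Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

The frontdoor adjustment lets an agent reuse confounded observational data when its actions act through an observed mediator. Wang, Yang and Wang (2020) introduced a linear model of this setting. For their algorithm DOVI⁺ they stated a regret bound of order $\Delta\sqrt{d^3H^3T}$, where $\Delta$ shrinks as the observational data become more informative. We ask whether any algorithm attains this bound.

There are two obstacles. (a) The value of a mediator depends on the state in which it occurs, so action-value functions are not linear. We show that DOVI⁺ has linear regret already for $d=2$. (b) Replaying past mediators at the current state removes the bias, but gives value functions with as many parameters as samples. We show that adaptively chosen initial states force linear regret on every algorithm.

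We then prove that the initial states are the only obstruction. A polynomial-time algorithm attains the stated bound, up to logarithms and an additive $H^2$, plus one term governed by the entropy $v$ of the initial states. That term is optimal, and it is negligible for oblivious or i.i.d. initial states. With $n$ well-spread observational episodes and $K$ online episodes, the minimax regret is $\widetilde\Theta\big(HK\min\{1,\sqrt{d(v+dH^2)/(n+K)}\}\big)$ whenever $n\ge HK$ or $v\ge d^2H^2$. The main tool is a coupling: however $N$ draws from a rank-$d$ kernel are adaptively designed, their multiset lies in a list of $N^{O(d)}$ candidates sampled before the interaction begins.

## 1 Introduction

Online reinforcement learning (RL) pays for information with experiments. Observational data are cheaper, but the policy that generated them may have reacted to variables that were never recorded. If each action affects the next state only through an observed mediator, the frontdoor adjustment (Pearl, 2009) still identifies its effect. For example, a prescription acts through the concentration of a drug in the blood.

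Wang, Yang and Wang (2020), henceforth WYW, model this with two linear kernels. The first maps a state and an action to a mediator, and the second maps the same state and the mediator to the next state. Their analysis treats the model as a linear Markov decision process (MDP) with twice as many steps. However, the state is carried past the mediator: the same concentration helps one patient and harms another. This raises two challenges.

- The mediator must be integrated against a different function at every state. No single regression vector represents the action-value function.
- One can run a separate regression at each state, using all past mediators. The resulting value function depends on the whole sample. It is then the regression target of the preceding step, whose noise influenced how that sample was collected. The covering argument for linear MDPs gives nothing for such a target.

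**Contribution.** We work under the assumptions of WYW, with no bound on the number of states, actions or mediators.

- We show that the regret bound stated for DOVI⁺ is false (Proposition 3.1). If initial states may be chosen adaptively and without restriction, no algorithm has sublinear regret (Theorem 3.2). Linear MDPs remain learnable under that protocol.
- We propose replayed optimistic value iteration (ROVI). It attains the bound of WYW, with the same information gains, plus an optimal price for adaptive initial states (Theorem 4.2). No complexity assumption is needed after the first step.
- We determine the minimax regret up to logarithms when the observational data are abundant or the initial states are rich (Corollary 4.4). In the remaining regime our bounds differ by at most $\sqrt{dH}$ and logarithms, and we do not close that gap.

**Related Work.** For linear MDPs, Jin et al. (2020) prove regret $\widetilde O(\sqrt{d^3H^3T})$. He et al. (2023) attain, for large $K$, the lower bound $\Omega(d\sqrt{H^3K})$ of Zhou et al. (2021). These upper bounds need linear Bellman backups. The causal linear MDPs of Lu et al. (2021) keep that property because the law of the intermediate variables is known. After the mediator is integrated out, our model is a low-rank MDP with an unknown feature. Guarantees for that class (Agarwal et al., 2020; Huang and Cheng, 2026) grow with the number of actions and the log-size of a candidate model class, neither of which is bounded here.

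Shi et al. (2022) and Wang et al. (2024) use mediators in purely offline problems. Bruns-Smith and Zhou (2023) show that the approach of WYW can be harmful when its identification assumptions fail, whereas our counterexample satisfies them. Replaying observed outcomes at other states is standard in exogenous MDPs (Wan et al., 2024; Liang et al., 2026), where the map from the outcome to the next state is known. Here both kernels are unknown.

Our coupling is the soft local time construction of Popov and Teixeira (2015), a relative of the random time changes of Kurtz (1980). What we add is that low rank turns it into a compression scheme, together with an estimator that can use this compression. Dwork et al. (2015) showed that short descriptions control adaptivity. Predictable instruments for adaptive regression appear in Deshpande et al. (2018) and Ying et al. (2023); ours must also take few values. Our treatment of the first step follows the coupling idea of Haghtalab et al. (2021).

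## 2 Frontdoor Confounded Reinforcement Learning

**Confounded MDP.** An episode has $H$ steps. At step $h$, a hidden confounder $w_h$ is drawn from a law that depends only on the state $s_h$. An action $a_h$ produces a reward $r_h(s_h,a_h)\in[0,1]$ and a mediator $m_h$, and then the next state is drawn. The action set is finite. The state and mediator spaces may depend on $h$, and are countable to avoid questions of measurability.

**Assumption 2.1 (Linear Frontdoor Model; WYW, §4).** For every $h$,
$$
\mathbb P(m_h=m\mid s,a)=\gamma_h(s,a)^\top\bar\mu_h(m),\qquad
\mathbb P(s_{h+1}=s'\mid s,m,w)=\rho_h(s,m,w)^\top\mu_h(s'),
$$
and $r_h=\gamma_h^\top\theta_h$. All vectors lie in $\mathbb R^d$, with $\|\gamma_h\|_2,\|\rho_h\|_2\le1$ and $\|\theta_h\|_2\le\sqrt d$. The coordinate measures satisfy $\sum_i\|\mu_{i,h}\|_1^2\le d$ and $\sum_i\|\bar\mu_{i,h}\|_1^2\le d$.

Write $|\mu_h|(s')=\|\mu_h(s')\|_1$, and define $|\bar\mu_h|$ likewise. These measures have mass at most $d$ and dominate the corresponding kernels.

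The agent receives $n$ independent observational episodes, whose behavior policy sees $w_h$. It then plays $K$ online episodes, and $T=HK$. Confounders are never recorded. Define
$$
\psi_h(s,m)=\mathbb E[\rho_h(s,m,w_h)\mid s_h=s],\qquad
\phi_h(s,a,m)=\mathbb E[\rho_h(s,m,w_h)\mid s_h=s,a_h=a],
$$
where the second expectation is under the behavior policy. Given the observed past, $s_{h+1}$ has law $\psi_h^\top\mu_h$ online and $\phi_h^\top\mu_h$ offline. As in WYW, the features $\gamma_h,\psi_h,\phi_h$ are known, while $\bar\mu_h,\mu_h,\theta_h$ are unknown.

**Regret and Initial States.** Before episode $k$, the environment picks $s_1^k$ from a fixed set $\mathcal S_{\rm init}$. Its choice may depend on the model and on everything observed so far. With the usual interventional value functions,
$$
\mathrm{Regret}(T)=\sum_{k=1}^K\big(V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\big).
$$
Fix $\zeta\in(0,1]$ and a sufficiently large absolute constant $C$. Set $L=CdH(n+K)/\zeta$ and $\iota=\log L$.

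**Definition 2.2 (Entropy of the Initial States).** Two states $s,s'$ are *$\epsilon$-close at* $m$ if $\|\psi_1(s,m)-\psi_1(s',m)\|_2\le\epsilon$. The initial states have *entropy at most $v$* if the following holds for any $2\lceil L^2\rceil$ mediators. There is a subset of $\mathcal S_{\rm init}$ of size at most $e^v$ such that each $s\in\mathcal S_{\rm init}$ is $L^{-5}$-close to one of its members at all these mediators.

One may always take $v=\log|\mathcal S_{\rm init}|$. If the initial states are chosen obliviously, for instance i.i.d., conditioning on them gives $v=\log K$. If each coordinate of $\{\psi_1(s,\cdot):s\in\mathcal S_{\rm init}\}$ has pseudo-dimension $p$, then $v=O(dp\iota)$. The agent knows $v$ but need not know $\mathcal S_{\rm init}$.

**Information Gain.** Index the observational episodes by $t\le n$ and online episode $k$ by $t=n+k$. Let $\gamma_h^t$ be the realized value of $\gamma_h$. Let $\varphi_h^t$ be the realized value of $\phi_h$ if $t\le n$, and of $\psi_h$ otherwise. Following WYW, define
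$$
\Lambda^k_{1,h}=I+\sum_{t<n+k}\varphi_h^t(\varphi_h^t)^\top,\qquad
\Lambda^k_{2,h}=I+\sum_{t<n+k}\gamma_h^t(\gamma_h^t)^\top,
$$
$$
I_{i,h}=\log\frac{\det\Lambda_{i,h}^{K+1}}{\det\Lambda^1_{i,h}}\le d\iota,\qquad
\Delta_{i,H}=\frac1{\sqrt{dH^2}}\sum_{h=1}^H\sqrt{I_{i,h}}.
$$
We call the observational data *well spread* if, for every $h$, the offline second-moment matrices of $\gamma_h$ and $\phi_h$ are at least $I/(8d)$. This is required only on the span of the values of $\gamma_h$, and on the span of the values of $\phi_h$ and $\psi_h$, respectively.

**Why Is the Mediator Challenging?** Let $\mathbb P_h$ integrate over the mediator, and let $\mathbb P_{h+1/2}$ integrate over the next state in the online setting. For a function $V$ of $(s,m)$,
$$
(\mathbb P_hV)(s,a)=\gamma_h(s,a)^\top\sum_m\bar\mu_h(m)V(s,m). \tag{2.1}
$$
The coefficient vector in (2.1) depends on $s$. The last step of Appendix B.2 of WYW treats it as constant. This issue does not arise in their backdoor model.

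## 3 Limits of Learning through a Mediator

**Proposition 3.1 (Failure of DOVI⁺).** There is an instance with $d=2$, $H=3$ and a fixed initial state on which DOVI⁺ has regret $K/2$. This holds for all $n$, all tuning parameters, and every tie-breaking rule that ignores the state.

*Proof.* The instance is given in §A.1. ∎

**Theorem 3.2 (Lower Bounds).** Let $d\ge5$ and $H\ge4$. There is an absolute constant $c>0$ such that the following hold for every algorithm.

(i) If $v\ge6\log(2d(n+K))$, there are an instance with well-spread data and $|\mathcal S_{\rm init}|\le e^v$, and a rule for choosing the initial states, such that
$$
\mathbb E[\mathrm{Regret}(T)]\ge cHK\min\Big\{1,\sqrt{\frac{dv}{n+K}}\Big\}.
$$

(ii) There is an instance with well-spread data and $|\mathcal S_{\rm init}|=1$ such that
$$
\mathbb E[\mathrm{Regret}(T)]\ge cHK\min\Big\{1,\frac{dH}{\sqrt{n+HK}}\Big\}.
$$

*Proof.* Both constructions are in §A.2. ∎

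Taking $v$ large in (i) gives linear regret for any amount of observational data. The environment in that construction uses only the observed mediators, and does not know the model. All our hard instances have a trivial confounder, so the difficulty comes from the frontdoor factorization itself.

## 4 Algorithm and Theory for Replayed Mediators

### 4.1 Algorithm

Write $[y]_b=\min\{\max\{y,0\},b\}$, and set
$$
\lambda=Cd\iota^2,\qquad\beta=CdH\iota,\qquad\beta_1=CH\sqrt{v+d\iota},\qquad\beta_h=\beta\quad(h\ge2).
$$

**Point Estimation.** We estimate $r_h+\mathbb P_hV$ by evaluating $V$ at the *current* state and the *past* mediators:
$$
(\widehat{\mathbb B}^k_hV)(s,a)=\gamma_h(s,a)^\top(Z_h^{n+k-1})^{-1}\sum_{t<n+k}z_h^t\big(r_h^t+V(s,m_h^t)\big). \tag{4.1}
$$
Here $z_h^t\in\mathbb R^d$ is an instrument, and $Z_h^t=Z_h^{t-1}+z_h^t(\gamma_h^t)^\top$. At $h=1$ we take $z_1^t=\gamma_1^t$ and $Z_1^0=I$, which is ridge regression.

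**Sparse Instruments.** For $h\ge2$, start from $Z_h^0=\sqrt{2\lambda}\,I$. Given $\gamma_h^t$, let $x=(Z_h^{t-1})^{-\top}\gamma_h^t$ and $\ell=\|x\|_2^2$. If $\ell>1/\lambda$, set $z_h^t=0$. Otherwise, let $\alpha_j$ be the smallest integer power of two that is at least $8\min\{\ell/|x_j|,\sqrt{d\ell}\}$, and draw
$$
z_h^t=\operatorname{sign}(x_j)\,\alpha_je_j\quad\text{with probability}\quad p_j=2|x_j|/\alpha_j+2x_j^2,\qquad j\in[d]. \tag{4.2}
$$
With the remaining probability, set $z_h^t=0$. This is well defined because $\sum_jp_j\le1/2+2\ell\le1$. The matrix $Z_h^t=(I+z_h^tx^\top)Z_h^{t-1}$ stays invertible because $x^\top z_h^t\ge0$.

**Lemma 4.1 (Sparse Instruments).** Fix $h\ge2$. The instruments lie in a fixed set $\mathcal Z$ of $O(d\iota)$ vectors of norm at most one. With probability at least $1-2L^{-2}$, for all $t\le n+K$,
$$
(Z_h^t)^\top Z_h^t\succeq\lambda I+\sum_{\tau\le t}\gamma_h^\tau(\gamma_h^\tau)^\top,\qquad
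I+\sum_{\tau\le t}z_h^\tau(z_h^\tau)^\top\preceq260\,d\iota\,I.
$$

*Proof.* The argument is in §B.1. ∎

**Uncertainty Quantification.** Define
$$
b^k_{1,h}(s,m)=\big[\beta\|\psi_h(s,m)\|_{(\Lambda^k_{1,h})^{-1}}\big]_H,\qquad
b^k_{2,h}(s,a)=\big[\beta_h\|\gamma_h(s,a)\|_{(\Lambda^k_{2,h})^{-1}}\big]_H.
$$
The first bonus is itself replayed in (4.1), so we use a smoothed version:
$$
\Gamma_h^k(s,m)=4\,\mathbb E_{g\sim N(0,1)}\big[\beta|g|\,\|\psi_h(s,m)\|_{(\Lambda^k_{1,h})^{-1}}\big]_H.
$$
Since $\mathbb P(|g|\ge1)>1/4$ and $\mathbb E|g|\le1$, we have $b_{1,h}^k\le\Gamma_h^k\le4b_{1,h}^k$. The smoothing makes $\Gamma_h^k$ an average of functions with $d$ parameters rather than $d^2$.

**Algorithm 1 (ROVI).** Draw the instruments for the observational episodes. Then, for $k=1,\dots,K$:

1. Set $V^k_{H+1}=0$. For $h=H,\dots,1$, compute
$$
\begin{aligned}
\omega_h^k&=(\Lambda_{1,h}^k)^{-1}\textstyle\sum_{t<n+k}\varphi_h^t\,V^k_{h+1}(s^t_{h+1}),\\
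V^k_{h+1/2}&=[\psi_h^\top\omega_h^k]_H+\Gamma_h^k,\\
Q_h^k&=\big[\widehat{\mathbb B}_h^kV^k_{h+1/2}+\beta_h\|\gamma_h\|_{(\Lambda^k_{2,h})^{-1}}\big]_{H-h+1},\qquad V_h^k=\max_aQ_h^k(\cdot,a).
\end{aligned}
$$
2. Play the greedy policy $\pi^k$, and draw the instruments for the new episode.

Evaluating $Q_h^k$ at a state takes one pass over the stored mediators. The running time is therefore polynomial in $d,H,n,K$ and the number of actions.

### 4.2 Theory

**Theorem 4.2 (Regret of ROVI).** Suppose that Assumption 2.1 holds and the initial states have entropy at most $v$. For every behavior policy and every rule for choosing the initial states, with probability at least $1-\zeta$,
$$
\mathrm{Regret}(T)\le C'\Big(\iota\,(\Delta_{1,H}+\Delta_{2,H})\sqrt{d^3H^3T}+H\sqrt{vKI_{2,1}}+H^2\iota\Big),
$$
where $C'$ is an absolute constant.

*Proof.* The argument is in §A.3. ∎

The first term is the bound stated by WYW, with $\iota$ in place of $\sqrt\iota$. It absorbs the second term when $v\le d^2\iota^2$, and in particular for oblivious initial states. The theorem requires neither coverage nor a lower bound on $K$.

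When the data are well spread, planning once saves a factor of $\sqrt d$.

**Theorem 4.3 (Abundant Observational Data).** Suppose in addition that the data are well spread and $n\ge1$. A variant of ROVI that never updates its policy satisfies, with probability at least $1-\zeta$,
$$
\mathrm{Regret}(T)\le C'HK\sqrt{d(v+dH^2\iota)/n}.
$$

*Proof.* The variant and its analysis are in §A.4. ∎

**Corollary 4.4 (Minimax Regret).** Let $d\ge5$, $H\ge4$ and $v\ge6\log(2d(n+K))$. Suppose that $n\ge HK$ or $v\ge d^2H^2$. Over instances with well-spread data and $|\mathcal S_{\rm init}|\le e^v$, the minimax expected regret is
$$
HK\min\Big\{1,\sqrt{\frac{d(v+dH^2)}{n+K}}\Big\},
$$
up to factors polylogarithmic in $dH(n+K)$.

*Proof.* The lower bound is the larger of the two bounds in Theorem 3.2. For the upper bound, take $\zeta=1/(n+K)$ and recall that the regret is at most $HK$. If $n\ge K$, apply Theorem 4.3. Otherwise $v\ge d^2H^2$, and we apply Theorem 4.2 with $I_{i,h}\le d\iota$. ∎

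## 5 Mechanism of Compressing Adaptive Samples

To control the regression that defines $\omega_{h-1}^k$, we need a small class that contains $V_h^k$ and is fixed before the states $s_h^t$ are drawn. The following lemma supplies a random class with these properties.

**Lemma 5.1 (Few Multisets).** Let $\bar\mu$ be as in Assumption 2.1, and let $\delta\in(0,1)$. Consider any interactive process that makes at most $N$ draws $m\sim\gamma^\top\bar\mu$, where each $\gamma$ is chosen from the past and $\|\gamma\|_2\le1$. The process can be realized so that these draws are read from a random object $\Pi$, which is independent of all other sources of randomness. Moreover, $\Pi$ alone determines a list of at most $(1+4dN/\delta^2)^d$ multisets such that, with probability at least $1-\delta$, the multiset of draws made so far is on the list at all times.

*Proof.* Let $\Pi=\{\Pi_m\}$ consist of independent unit-rate Poisson counting processes, one clock for each mediator. Maintain a vector $u\in\mathbb R^d$, initially zero, and let clock $m$ stand at time $u^\top\bar\mu(m)$.

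To draw with feature $\gamma$, move from $u$ to $u+\xi\gamma$, increasing $\xi$ from zero until some clock rings. Output the mediator of that clock. Clock $m$ runs at speed $\gamma^\top\bar\mu(m)\ge0$, and the speeds sum to one. By memorylessness and induction, conditionally on the past, $\xi$ is standard exponential and the output has law $\gamma^\top\bar\mu$. The unused parts of the clocks are again independent Poisson processes. The process therefore has the correct law.

At every moment, the number of copies of $m$ drawn so far equals
$$
\Pi_m\big(u^\top\bar\mu(m)\big). \tag{5.1}
$$
Thus the whole adaptive history enters the multiset only through $u$.

By Markov's inequality, with probability at least $1-\delta/2$ the variables $\xi$ sum to at most $2N/\delta$. In that case clock $m$ never passes time $(2N/\delta)|\bar\mu|(m)$. Let $R$ be the total number of rings up to these times. It depends only on $\Pi$ and has mean at most $2dN/\delta$. Hence $R\le4dN/\delta^2$ with probability at least $1-\delta/2$.

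A ring of clock $m$ at time $y$ has been drawn exactly when $u^\top\bar\mu(m)\ge y$. These $R$ halfspaces in $\mathbb R^d$ have at most $(1+R)^d$ membership patterns. We list the corresponding multisets, and use the empty list if $R>4dN/\delta^2$. ∎

The lemma describes an unlabeled multiset. It does not record which feature produced which mediator, so it does not apply to ridge regression. This is the reason for the sparse instruments. The sum in (4.1) contains the mediators only through
$$
\sum_{z\in\mathcal Z}z\sum_{m\in B_{h,z}}V(s,m), \tag{5.2}
$$
where $B_{h,z}$ is the multiset of mediators whose instrument was $z$. There are $O(d\iota)$ such multisets, and each takes $O(d\iota)$ bits to specify once its clocks are given. Thus $V_h^k$ has description length $O(d^2\iota^2)$, as in a linear MDP, although it depends on up to $n+K$ mediators.

## Appendix A. Proofs of the Main Results

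In §A.1 and §A.2 the confounder is trivial, so $\rho_h=\psi_h=\phi_h$.

### A.1 Proof of Proposition 3.1

The first step leads to a uniform state $s_2\in\{1,2\}$. At the second step, the action $a\in\{1,2\}$ has feature $\gamma_2(s,a)=e_a$ and produces the mediator $m=a$. Set $\psi_2(s,m)=e_1$ if $m=s$ and $e_2$ otherwise, with $\mu_2=(\delta_{\rm good},\delta_{\rm bad})$. The only reward is $1$, received in the good state at step three. All features can be taken to be basis vectors, and all coordinate measures to be probability measures or zero. Assumption 2.1 holds, and $V_1^*=1$.

In DOVI⁺, the estimate $Q_2^k(s,a)$ depends on $(s,a)$ only through $\gamma_2(s,a)=e_a$. Its action at step two is therefore independent of $s_2$, and each of its policies has value $1/2$. ∎

### A.2 Proof of Theorem 3.2

**Part (i).** Set
$$
J=\lfloor e^v/d\rfloor,\qquad N=\Big\lfloor\frac{n+K}{d-1}\Big\rfloor,\qquad
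\epsilon=\min\Big\{\frac12,\sqrt{\frac{(d-1)v}{2(n+K)}}\Big\},
$$
so that $N\epsilon^2\le v/2$. Let $\mathcal S_{\rm init}=[d-1]\times[J]$, and draw independent uniform signs $\xi_{ij}$. In state $(i,j)$ there are two actions.

- Action $0$ has feature $e_d$ and produces the mediator $m=0\in\mathbb R^J$.
- Action $1$ has feature $e_i$ and produces $m\in\{\pm1\}^J$ with independent coordinates of means $\epsilon\xi_{i1},\dots,\epsilon\xi_{iJ}$. We call this a draw from group $i$.

Set $\psi_1((i,j),m)=\frac{1+m_j}2e_1+\frac{1-m_j}2e_2$ and $\mu_1=(\delta_{\rm good},\delta_{\rm bad})$. These two states are absorbing, with features $e_1,e_2$ and rewards $1,0$. The first step has no reward. Assumption 2.1 holds, and uniform offline initial states and actions make the data well spread. In state $(i,j)$, the optimal action is determined by $\xi_{ij}$, and the other action loses $(H-1)\epsilon/2$.

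Let $S_{ij}(t)$ be the sum of coordinate $j$ over the first $t$ draws from group $i$. The environment picks a group $i$ with the fewest draws so far, say $t\le N$. It then picks the $j$ that minimizes $|S_{ij}(t)|$.

Generate the draws of each group in advance. For each $i,j$ and $t\le N$,
$$
\mathbb P\big(|S_{ij}(t)|\le1\big)\ge\binom t{\lfloor t/2\rfloor}2^{-t}(1-\epsilon^2)^{t/2}\ge\frac{e^{-v/2}}{N+1},
$$
and these events are independent across $j$. Put $Y=2d(n+K)\ge d(N+1)$. The probability that some pair $(i,t)$ has no such $j$ is at most
$$
Y\exp\big(-Je^{-v/2}/(N+1)\big)\le Ye^{-Y^2/2}\le1/2.
$$
In each episode, the chosen state thus has $|S_{ij}(t)|\le1$ with probability at least $1/2$.

All choices made by the agent and the environment depend only on observed data and independent randomness. The posterior odds of $\xi_{ij}$ are therefore $((1+\epsilon)/(1-\epsilon))^{S_{ij}(t)}$. When $|S_{ij}(t)|\le1$ they lie in $[1/3,3]$, so the agent errs with conditional probability at least $1/4$. The regret averaged over $\xi$ is at least $K(H-1)\epsilon/16$, and some $\xi$ attains this bound.

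**Part (ii).** We adapt the hypercube instance of Zhou et al. (2021). Set
$$
D=d-2,\qquad\epsilon=\min\Big\{\frac1{2dH},\frac1{6\sqrt{n+HK}}\Big\},
$$
and draw $\xi_h\in\{\pm1\}^D$ independently and uniformly. The states are *alive* and *dead*, with rewards $1$ and $0$. The actions are $\{\pm1\}^D\cup\{0\}$, and the mediator is binary with
$$
\mathbb P(m_h=1\mid s,a)=p_s+\epsilon\,a^\top\xi_h,\qquad p_{\rm alive}=1/H,\quad p_{\rm dead}=1/2.
$$
The next state is alive exactly when $s$ is alive and $m_h=0$. Thus $\psi_h\in\{e_1,e_2\}$, and we take $\gamma_h(s,a)=(e_s,a/\sqrt D)/\sqrt2$. Then $\sum_i\|\bar\mu_{i,h}\|_1^2=4+8D^2\epsilon^2\le d$, so Assumption 2.1 holds.

Online episodes start alive. Offline episodes start in a uniform state, play $0$ when alive, and play a uniform sign vector when dead. The offline probability of being alive stays in $[1/8,1/2]$, so the data are well spread.

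Flip one sign $\xi_{h,j}$. Using $\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(q))\le(p-q)^2/(q(1-q))$, each offline episode contributes at most $18\epsilon^2$ to the divergence between the two laws of the data. Each online episode contributes at most $18H\epsilon^2$. The total is at most $1/2$, so the total variation distance is at most $1/2$. If $\bar a^k_{h,j}$ is the mean of $a_j$ under $\pi_h^k(\cdot\mid\text{alive})$, it follows that $\mathbb E[1+\bar a^k_{h,j}\xi_{h,j}]\ge1/2$.

Every policy survives an online episode with probability at least $(1-3/(2H))^H\ge1/7$. In particular, $V^*_{h+1}(\text{alive})\ge(H-h)/7$. When alive, action $a$ has gap $\epsilon\sum_j(1+a_j\xi_{h,j})V^*_{h+1}(\text{alive})$. Summing the expected gaps gives
$$
\mathbb E[\mathrm{Regret}(T)]\ge K\sum_{h=1}^H\frac{H-h}{49}\cdot\frac{D\epsilon}2,
$$
which is of the stated order. ∎

### A.3 Proof of Theorem 4.2

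We use two confidence bounds, proved in §B.2 and §B.3. Each holds with probability at least $1-\zeta/3$.

**Lemma A.1 (Transition Step).** For all $k,h,s,m$,
$$
\big|\psi_h^\top\omega_h^k-\mathbb P_{h+1/2}V^k_{h+1}\big|(s,m)\le\beta\|\psi_h(s,m)\|_{(\Lambda^k_{1,h})^{-1}}.
$$

**Lemma A.2 (Mediator Step).** There are random sets of states $\mathcal E_2,\dots,\mathcal E_H$ with $|\mu_{h-1}|(\mathcal E_h)\le L^{-3}$ such that
$$
\big|\widehat{\mathbb B}_h^kV^k_{h+1/2}-r_h-\mathbb P_hV^k_{h+1/2}\big|(s,a)\le\beta_h\|\gamma_h(s,a)\|_{(\Lambda^k_{2,h})^{-1}}
$$
for all $k$ and $a$. This holds for every $s\in\mathcal S_{\rm init}$ when $h=1$, and for every $s\notin\mathcal E_h$ when $h\ge2$.

Work on both events. Lemma A.1 and $b^k_{1,h}\le\Gamma^k_h\le4b^k_{1,h}$ give
$$
0\le V^k_{h+1/2}-\mathbb P_{h+1/2}V^k_{h+1}\le5b_{1,h}^k.
$$
Define $\delta_h^k=Q_h^k-r_h-\mathbb P_h\mathbb P_{h+1/2}V^k_{h+1}$. The subtracted quantity lies in $[0,H-h+1]$, so $|\delta_h^k|\le H$ everywhere. At the states covered by Lemma A.2,
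$$
0\le\delta_h^k\le2b^k_{2,h}+5\,\mathbb P_hb^k_{1,h}.
$$
Since $\pi^k$ is greedy, telescoping along trajectories started at $s_1^k$ gives
$$
V_1^k-V_1^{\pi^k}=\sum_h\mathbb E_{\pi^k}[\delta_h^k],\qquad V_1^k-V_1^*\ge\sum_h\mathbb E_{\pi^*}[\delta_h^k].
$$
These expectations are over a new trajectory, with the estimates and the sets $\mathcal E_h$ held fixed. By domination, any policy visits $\mathcal E_h$ with probability at most $L^{-3}$. Therefore
$$
(V_1^*-V_1^{\pi^k})(s_1^k)\le5\,\mathbb E_{\pi^k}\Big[\sum_h(b_{1,h}^k+b_{2,h}^k)\Big]+2H^2L^{-3}. \tag{A.1}
$$

The sum inside the expectation lies in $[0,2H^2]$. By Lemma C.2, with probability at least $1-1/L$, the total of these expectations over $k$ is at most twice the total of the realized bonuses plus $4H^2\iota$.

Finally, $y\le2\log(1+y)$ on $[0,1]$, so the realized squared feature norms sum to at most $2I_{i,h}$. By Cauchy–Schwarz, the realized bonuses sum to at most
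$$
\sum_h\Big(\beta\sqrt{2KI_{1,h}}+\beta_h\sqrt{2KI_{2,h}}\Big).
$$
Substituting $\beta$, $\beta_h$ and the definition of $\Delta_{i,H}$ proves the theorem. ∎

### A.4 Proof of Theorem 4.3

The claim is trivial unless $n\ge Cd\iota$. Split the observational episodes into three nearly equal folds.

- The first fold is used in (4.1) at all steps, with $z_h^t=\gamma_h^t$ and $Z_h^0=I$.
- The second fold is used for $\omega_h$ at odd $h$.
- The third fold is used for $\omega_h$ at even $h$.

Compute each Gram matrix from the corresponding fold. Keep $\beta_1$, and replace $\beta$ and the other $\beta_h$ by $CH\sqrt{d\iota}$. Plan once, and play the resulting policy in every episode.

Condition on the two folds that are not used for $\omega_h$. Then $V_{h+1}$ is determined by $\omega_{h+1}$, which has norm at most $L$, and the dependence is $L^{O(1)}$-Lipschitz. The argument of §B.2 applies with $\Xi=O(d\iota)$, and proves Lemma A.1 with the new $\beta$. The argument of §B.3, with its ridge case used at every step, proves Lemma A.2 with the new $\beta_h$. Hence (A.1) holds.

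We use the matrix Chernoff bound (Tropp, 2012). It states that if independent positive semidefinite matrices of dimension at most $d$ and norm at most one have expected sum at least $yI$, then their sum is at least $yI/2$ with probability at least $1-de^{-y/8}$. With probability at least $1-\zeta/3$, every Gram matrix is therefore at least a constant multiple of $(n/d)I$ on the relevant span. Each feature norm in (A.1) is then $O(\sqrt{d/n})$, and summing over $h$ and $k$ gives the result. ∎

## Appendix B. Proofs of the Auxiliary Results

In this appendix, the constants in $O(\cdot)$ do not depend on $C$.

### B.1 Proof of Lemma 4.1

Drop the index $h$, and write $\tilde z=z/(1+x^\top z)$. When $\ell\le1/\lambda$, we have $\alpha_j|x_j|\le16\ell\le1$. Conditionally on the past and the current feature, (4.2) gives
$$
\mathbb E\tilde z=2x,\qquad\mathbb E[\tilde z\tilde z^\top]\preceq\mathbb E[zz^\top]\preceq64\ell I,\qquad\|z\|_2\le16\sqrt{d\ell}\le1. \tag{B.1}
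$$
Since $\gamma^\top\bar\mu$ is a probability measure, $\|\gamma\|_2\ge d^{-1/2}$. Also $\|Z^t\|\le\sqrt{2\lambda}+n+K\le L^2$. Thus $1\ge\alpha_j\ge8\sqrt\ell\ge L^{-3}$, which leaves $O(\iota)$ powers of two. This proves the claim about $\mathcal Z$.

Define
$$
\Sigma_t=\lambda I+\sum_{\tau\le t}\gamma^\tau(\gamma^\tau)^\top,\qquad M_t=(Z^t)^{-\top}\Sigma_t(Z^t)^{-1}.
$$
Then $M_0=I/2$, and the first inequality of the lemma says that $M_t\preceq I$. Stop the process when this first fails. Up to and including that time, $\ell_t\le\|\gamma^t\|^2_{\Sigma_{t-1}^{-1}}$, so
$$
\ell_t\le1/\lambda,\qquad\sum_t\ell_t\le2d\iota. \tag{B.2}
$$

Write $M=M_{t-1}$. The Sherman–Morrison formula gives
$$
M_t=(I-x\tilde z^\top)(M+xx^\top)(I-\tilde zx^\top)\preceq M+D,\qquad D=2xx^\top-x\tilde z^\top M-M\tilde zx^\top,
$$
because $\tilde z^\top M\tilde z+(1-x^\top\tilde z)^2\le2$. By (B.1), $\|D\|\le34\sqrt d\,\ell$ and
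$$
\mathbb ED=2xx^\top-2(xx^\top M+Mxx^\top),
$$
$$
\mathbb ED^2\preceq3\,\mathbb E\big[(4\ell+\|M\tilde z\|_2^2)xx^\top+\ell M\tilde z\tilde z^\top M\big]\preceq204\,d\ell\,xx^\top+192\,\ell^2I.
$$

We use the trace-exponential method of Ahlswede and Winter (2002). Let $p=40\iota$ and $\Phi_t=\operatorname{tr}e^{pM_t}$. For large $C$ we have $p\|D\|\le1$ and $204pd\ell\le1$. Monotonicity of the trace exponential, the Golden–Thompson inequality, and $e^{pD}\preceq I+pD+p^2D^2$ yield
$$
\begin{aligned}
\mathbb E\Phi_t&\le(1+192p^2\ell_t^2)\Phi_{t-1}+p\,x^\top e^{pM}(3I-4M)x\\
&\le(1+192p^2\ell_t^2)\Phi_{t-1}+3pe^{3p/4}\ell_t.
\end{aligned}
$$
Let $R_t=\prod_{\tau\le t}(1+192p^2\ell_\tau^2)$. By (B.2), $1\le R_t\le\exp(384p^2d\iota/\lambda)\le e^{p/8}$. The stopped value of $\Phi_t/R_t$ has mean at most $de^{p/2}+6pd\iota e^{3p/4}$. On failure it is at least $e^{7p/8}$. The failure probability is therefore at most $7pd\iota e^{-p/8}\le L^{-2}$.

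The matrix $\sum_tz^t(z^t)^\top$ is diagonal. Apply Lemma C.2 to each diagonal entry with $\delta=L^{-3}$. By (B.1) and (B.2), every entry is at most $256d\iota+3\iota$, outside a further event of probability at most $L^{-2}$. ∎

### B.2 Proof of Lemma A.1

The instrument $z_h^t$ does not use $m_h^t$, so we may generate it before $m_h^t$, also in the observational episodes. For each $h\ge2$ and each nonzero $z\in\mathcal Z$, read the mediators with instrument $z$ from a separate family of clocks, as in Lemma 5.1 with $\delta=L^{-3}$. Generate every other observed variable from its conditional law with fresh randomness. This does not change the law of the observed process.

With probability $1-O(Hd\iota L^{-3})$, every multiset $B_{h,z}$ stays on its list. Each list has log-size $O(d\iota)$, and we discard listed multisets with more than $n+K$ elements.

Now place all the clocks in the initial $\sigma$-algebra. In this enlarged filtration, $s^t_{h+1}$ still has conditional law $(\varphi_h^t)^\top\mu_h$, because it is drawn with fresh randomness.

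Fix $h<H$; the case $h=H$ is trivial. By (5.2), the function $V^k_{h+1}$ is determined by the following objects:

- the multisets $B_{h+1,z}$ for $z\in\mathcal Z$;
- the vectors $\omega^k_{h+1}$ and $\sum_tz^t_{h+1}r^t_{h+1}$, which have norm at most $L$;
- the matrices $(Z_{h+1}^{n+k-1})^{-1}$, $(\Lambda^k_{1,h+1})^{-1/2}$ and $(\Lambda^k_{2,h+1})^{-1/2}$, which have norm at most one on the event of Lemma 4.1.

The dependence on the vectors and matrices is $L^{O(1)}$-Lipschitz in the supremum norm. Hence $V^k_{h+1}$ belongs to a class that is determined by the clocks and has an $L^{-1}$-net of log-size
$$
\Xi=O(d\iota)\cdot O(d\iota)+O(d^2\iota)=O(d^2\iota^2).
$$

For $V$ in this class, let $\vartheta=\sum_s\mu_h(s)V(s)$, so that $\|\vartheta\|_2\le H\sqrt d$ and $\mathbb P_{h+1/2}V=\psi_h^\top\vartheta$. The error of the ridge estimate of $\vartheta$ is
$$
(\Lambda_{1,h}^k)^{-1}\Big(\sum_{t<n+k}\varphi_h^t\big(V(s^t_{h+1})-(\varphi_h^t)^\top\vartheta\big)-\vartheta\Big).
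$$
By Lemma C.1, its $\Lambda^k_{1,h}$-norm is $O(H\sqrt{\Xi+d\iota})\le\beta$, uniformly in $V$ and $k$. Cauchy–Schwarz gives the claim. The total failure probability is $O(H/L)\le\zeta/3$. ∎

### B.3 Proof of Lemma A.2

Here we use the natural filtration, without the clocks. Fix $h$ and drop it from the notation. For a function $f$ of the mediator, define
$$
\varepsilon_t(f)=f(m^t)-(\gamma^t)^\top\sum_m\bar\mu(m)f(m),\qquad G_k=I+\sum_{t<n+k}z^t(z^t)^\top,
$$
$$
W(f)=\max_k\Big\|\sum_{t<n+k}z^t\varepsilon_t(f)\Big\|_{G_k^{-1}}.
$$
Note that $W$ is a seminorm. Let $f_{s,u}(m)=[\psi(s,m)^\top u]_H$, and let $W(s)$ be the supremum of $W(f_{s,u})$ over $\|u\|_2\le L^4$.

**Step 1: Reduction to $d$ parameters.** By the symmetry of the Gaussian law,
$$
V^k_{h+1/2}(s,\cdot)=f_{s,\omega_h^k}+8\,\mathbb E_{g\sim N(0,I_d)}\big[f_{s,\,\beta(\Lambda^k_{1,h})^{-1/2}g}\big].
$$
We have $\|\omega_h^k\|_2\le L$, $\beta\le L^2$ and $\mathbb P(\|g\|_2>L^2)\le dL^{-4}$. Also $W(f_{s,u})\le H(n+K)$ for every $u$. Therefore
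$$
W\big(V^k_{h+1/2}(s,\cdot)\big)\le9W(s)+1. \tag{B.3}
$$

**Step 2: States after the first step.** Let $h\ge2$. For each fixed $s$, Lemma C.1 with $\Xi=O(d\iota)$ gives $W(s)=O(H\sqrt{d\iota})$ with probability at least $1-L^{-6}$. Let $\mathcal E_h$ be the set of states at which this bound fails. Its expected $|\mu_{h-1}|$-measure is at most $dL^{-6}$. By Markov's inequality, $|\mu_{h-1}|(\mathcal E_h)\le L^{-3}$ with probability at least $1-L^{-2}$.

**Step 3: Initial states.** Let $h=1$, $N=\lceil L^2\rceil$ and $\epsilon=L^{-5}$. Let $\nu$ be $|\bar\mu_1|$ normalized to a probability measure. Generate the first-step mediators by rejection sampling from an i.i.d. sequence of proposals with law $\nu$. Each draw uses at most $d$ proposals on average, so the first $N$ proposals suffice with probability at least $1-1/L$. Draw also an independent ghost sample of size $N$ from $\nu$.

Call two initial states *neighbors* if they are $\epsilon$-close on the entire ghost sample. Let $D(s,s')$ be the set of mediators at which $s$ and $s'$ are not $5\epsilon$-close, and put $q=\lceil3v+2\iota\rceil$. We claim that, with probability at least $1-3/L$, every pair of neighbors satisfies
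$$
\#\{\text{proposals in }D(s,s')\}<q,\qquad\nu\big(D(s,s')\big)\le2q/N. \tag{B.4}
$$

To see this, match the $i$-th proposal with the $i$-th ghost point, and condition on the unordered pairs. Definition 2.2 gives a cover of size at most $e^v$ on these $2N$ points. Suppose that two members of the cover fail to be $3\epsilon$-close at $q$ or more of the points. The probability that none of those points is a ghost point is at most $2^{-q}$. A union bound over pairs costs $e^{2v}2^{-q}\le1/L$. Replacing two neighbors by their representatives in the cover proves the first part of (B.4).

Next, fix a ghost sample for which some pair of neighbors violates the second part. That pair violates the first part with conditional probability at least $1/2$, since its count is binomial with mean at least $2q$. Such ghost samples thus have probability at most $2/L$, which proves the claim.

Let $\mathcal C$ be a cover of size at most $e^v$ on the ghost sample alone. It is independent of the interaction. Lemma C.1 gives $W(s')=O(H\sqrt{v+d\iota})$ for all $s'\in\mathcal C$. Every $s\in\mathcal S_{\rm init}$ has a neighbor $s'\in\mathcal C$. For $\|u\|_2\le L^4$, the function $f=f_{s,u}-f_{s',u}$ satisfies $|f|\le H$ everywhere and $|f|\le5/L$ outside $D(s,s')$. Every mediator kernel is at most $d\nu$, and $z^t=\gamma^t$ at this step. Hence (B.4) gives
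$$
W(f)^2\le\sum_t\varepsilon_t(f)^2\le2\sum_tf(m^t)^2+2d(n+K)\,\mathbb E_\nu[f^2]=O(H^2q).
$$
It follows that $W(s)=O(H\sqrt{v+d\iota})$ for every $s\in\mathcal S_{\rm init}$.

**Step 4: Conclusion.** Let $f=V^k_{h+1/2}(s,\cdot)$, which takes values in $[0,5H]$. Let $\vartheta=\theta+\sum_m\bar\mu(m)f(m)$, so that $\|\vartheta\|_2\le6H\sqrt d$. With $Z=Z^{n+k-1}$, the error in the lemma equals
$$
\gamma(s,a)^\top Z^{-1}\Big(\sum_{t<n+k}z^t\varepsilon_t(f)-Z^0\vartheta\Big).
$$
In the ridge case we have $Z=G_k=\Lambda^k_{2,h}$, so the error is at most
$$
\|\gamma(s,a)\|_{(\Lambda_{2,h}^k)^{-1}}\big(W(f)+6H\sqrt d\big).
$$
In the sparse case, Lemma 4.1 bounds it by
$$
\|\gamma(s,a)\|_{(\Lambda_{2,h}^k)^{-1}}\big(\sqrt{260d\iota}\;W(f)+6H\sqrt{2\lambda d}\big).
$$
By (B.3) and Steps 2 and 3, the last factor is $O(H\sqrt{v+d\iota})$ for $h=1$ and $O(\sqrt C\,dH\iota)$ for $h\ge2$. For large $C$ it is at most $\beta_h$. The total failure probability is $O(H/L)\le\zeta/3$. ∎

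## Appendix C. Auxiliary Lemmas

**Lemma C.1 (Uniform Self-Normalized Bound).** For $t\le n+K$, let $z_t\in\mathbb R^d$ be predictable with $\|z_t\|_2\le1$, and let $y_t$ be adapted. Write $G_t=I+\sum_{\tau\le t}z_\tau z_\tau^\top$. Let $\mathcal F$ be a class of $[0,H]$-valued functions that is determined by the initial $\sigma$-algebra and has a supremum-norm $L^{-1}$-net of log-size $\Xi$. With probability at least $1-L^{-6}$, for all $t$ and all $f\in\mathcal F$,
$$
\Big\|\sum_{\tau\le t}z_\tau\big(f(y_\tau)-\mathbb E[f(y_\tau)\mid\text{past}]\big)\Big\|_{G_t^{-1}}=O\big(H\sqrt{\Xi+d\iota}\big).
$$

*Proof.* For a single $f$, Theorem 1 of Abbasi-Yadkori et al. (2011) bounds the squared norm by $H^2\log(\det G_t/\delta^2)$ for all $t$, with probability at least $1-\delta$. Apply this on the net with $\delta=e^{-\Xi}L^{-6}$. Passing from the net to $\mathcal F$ changes the norm by at most $2(n+K)/L\le1$. ∎

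**Lemma C.2 (Nonnegative Increments).** Let $Y_t\in[0,1]$ be a finite adapted sequence with conditional means $\bar Y_t$. Each of the following holds with probability at least $1-\delta$:
$$
\sum_tY_t\le2\sum_t\bar Y_t+\log(1/\delta),\qquad\sum_t\bar Y_t\le2\sum_tY_t+2\log(1/\delta).
$$

*Proof.* On $[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. Hence $\exp\sum_t(Y_t-2\bar Y_t)$ and $\exp\sum_t(\bar Y_t/2-Y_t)$ are supermartingales, and Markov's inequality gives both bounds. ∎
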